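\documentclass[a4paper,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newcommand{\vc}[1]{\mathbf{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Bounds on the Least Bias for Robust Sparse Non-Negative Recovery using NNLS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Non-negative least squares (NNLS) recovers $s$-sparse non-negative vectors in $\R^n$ from $m$ biased subgaussian measurements without tuning, and a bias of order $\sqrt{(\log n)/m}$ is known to suffice. We ask how much bias an arbitrary matrix with entries of at most unit variance needs for a uniform $\ell_q$-guarantee, $2\le q\le\infty$, with bounded noise amplification. Let $L=\log(n/m)$ be large and $m\gtrsim s^{2-2/q}L$. For $q=2$, every matrix needs a bias of order at least $m^{-1/2}+s^{1/2}L/m$. A multiscale construction attains this up to a factor $s^\varepsilon$, which cannot be replaced by a constant. For bounded $s$ and every $q$, the least bias has exact order $m^{1/q-1}+L/m$. In contrast, if $n/m\to\infty$ and $\log^3n=o(m)$, independent subgaussian rows need order $\sqrt{L/m}$ already for $s=1$. For $q=\infty$ and bounded $s$, the best matrices thus need only the square of that bias.
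\end{abstract}

\section{INTRODUCTION}

A sign constraint can take the place of the $\ell_1$-penalty in compressed sensing. The resulting decoder, non-negative least squares (NNLS), needs no estimate of the noise level. It does need a sensing matrix whose columns lean in a common direction. The usual way to arrange this is to add a constant $\mu$, the bias, to all entries of a centered matrix. This paper is about how small $\mu$ can be.

Bruckstein, Elad and Zibulevsky \cite{BEZ} proved uniqueness results for matrices whose row span contains a positive vector, a condition known as the $\mathcal M^+$-criterion. Wang, Xu and Tang \cite{WXT} showed that it is necessary. Without noise, any non-zero multiple of an all-ones row secures it, so the size of the bias becomes an issue for designed matrices only when noise is present.

Slawski and Hein \cite{SH} and Meinshausen \cite{Mei} treated random noise under a quantitative form of the criterion. Kueng and Jung \cite{KJ} combined the criterion with the null space property (NSP) to handle arbitrary noise. Shadmi, Jung and Caire \cite{SJC} verified both conditions for independent isotropic subgaussian rows when $m\gtrsim s^{2-2/q}\log(n/s)$ and $\mu\gtrsim\sqrt{(\log n)/m}$. Their $\ell_q$-error bound contains the noise term $D\|\vc n\|_2/\sqrt m$ with $D\lesssim1+1/\mu$. They also note a refinement to $D\lesssim1+s^{1/q-1}/\mu$; see also Petersen, Bah and Jung \cite[Theorem 3.4]{PBJ}. Used with $q=2$ at the largest admissible sparsity, it gives
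\begin{equation}\label{eq:known}
D\lesssim1+\frac1\mu\sqrt{\frac Lm},\qquad L=\log\frac nm .
\end{equation}

On the converse side, Zarucha and Jung \cite{ZJ} showed that bounded noise amplification needs $m\gtrsim s\log(n/s)$. We know of no earlier result that decides whether the dependence on the bias in \eqref{eq:known} is forced on all matrices.

{\bf Our contribution:} We first show that a bias of order $\sqrt{L/m}$ is necessary throughout the model of \cite{SJC}, even with dependent entries within a row, provided $n/m\to\infty$ and $\log^3n=o(m)$. We then show that designed matrices can do with much less, and we prove lower bounds that apply to all matrices. Informally:

\begin{Theorem}
Fix $\varepsilon>0$. Let $2\le q\le\infty$, let $n/m$ be large and let $m\gtrsim s^{2-2/q}L$. Let $\mu^*$ be the least bias of a matrix with entries of at most unit variance for which NNLS has a uniform $\ell_q$-guarantee with given, sufficiently large constants. Then
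\begin{align}
\frac1{\sqrt m}+\frac{\sqrt s\,L}m\ \lesssim\ &\mu^*\ \lesssim\ \frac1{\sqrt m}+\frac{s^{1/2+\varepsilon}L}m&&(q=2),\label{eq:main2}\\
m^{1/q-1}+\frac{s^{1-1/q}+L}m\ \lesssim\ &\mu^*\ \lesssim\ m^{1/q-1}+\frac{s^{1-1/q+\varepsilon}L}m&&(q>2).\label{eq:mainq}
\end{align}
If $q=2$ and $m\lesssim s\log n$, then $\mu^*\asymp\sqrt{L/m}$.
\end{Theorem}

Theorem \ref{thm:main} in Section \ref{sec:main} gives the precise version. For $q=2$, the bias required by \eqref{eq:known} is therefore optimal among all matrices up to $m\asymp s\log n$. Under heavy oversampling it is too large, by a factor $\sqrt L$ for $q=2$ and by a power of $m$ for $q>2$.

\section{SYSTEM MODEL AND OBJECTIVES}

We observe $\vc y=\vc A\vc x_0+\vc n$, where $\vc A\in\R^{m\times n}$, $\vc x_0\in\R^n_+$ and $\vc n\in\R^m$ is arbitrary. An NNLS solution is any
\[
\hat{\vc x}\in\operatorname*{arg\,min}_{\vc x\ge0}\|\vc y-\vc A\vc x\|_2 .
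\]
Throughout, $n\ge3m$, $1\le s\le n$, $2\le q\le\infty$ and $L=\log(n/m)$, with natural logarithms. We write $\vc v=\vc v_+-\vc v_-$ for the splitting into positive and negative parts, and $\sigma_s(\vc v)_1$ for the $\ell_1$-distance from $\vc v$ to the $s$-sparse vectors. The letters $K,K_1,K_2,\dots$ denote absolute constants.

\subsection{Bias and Robustness}

\begin{definition}
The \emph{bias} of $\vc A$ is the root mean square of its row means, $\mu=\|\vc A\one\|_2/(n\sqrt m)$. The matrix is \emph{normalized} if its centered part $\vc A_0=\vc A-\frac1n\vc A\one\one^T$ satisfies $\|\vc A_0\|_F^2\le mn$.
\end{definition}

NNLS is invariant under orthogonal maps of $\R^m$. After such a map, every matrix of bias $\mu$ has the form $\vc A_0+\mu\one\one^T$ with $\vc A_0\one=\vc0$. So this is the model of \cite{SJC} with a freely chosen centered part.

\begin{definition}
$\vc A$ is \emph{$(q,s,C,D)$-robust} if for all $\vc x_0\ge0$ and $\vc n$, every NNLS solution satisfies
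\[
\|\hat{\vc x}-\vc x_0\|_q\le\frac C{s^{1-1/q}}\sigma_s(\vc x_0)_1+\frac D{\sqrt m}\|\vc n\|_2 .
\]
The infimum of the bias over all normalized $(q,s,C,D)$-robust $m\times n$ matrices is denoted by $\mu^*$.
\end{definition}

This is the case $p=q$ of the $\ell_p$-bounds in \cite{SJC}, and the only case we treat. At the other end, $p=1$, the noise term carries a factor $s^{1-1/q}$. There the choice $\vc x_0=\vc0$, $\vc n=\vc A\one/n$ gives $D\mu\ge s^{1/q-1}$ at once, so the refined bound cannot be improved.

\subsection{A One-Sided Null Space Property}

As usual, the guarantee is equivalent to an inequality that does not involve the decoder.

\begin{lemma}\label{lem:nsp}
$\vc A$ is $(q,s,C,D)$-robust if and only if
\begin{equation}\label{eq:nsp}
\|\vc v\|_q\le\frac C{s^{1-1/q}}\sigma_s(\vc v_-)_1+\frac D{\sqrt m}\|\vc A\vc v\|_2\qquad\text{for all }\vc v\in\R^n .
\end{equation}
\end{lemma}
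\begin{proof}
For $\vc x_0=\vc v_-$ and $\vc n=\vc A\vc v$, the vector $\vc v_+$ is an NNLS solution. This gives \eqref{eq:nsp}. Conversely, put $\vc v=\hat{\vc x}-\vc x_0$. Then $\vc v_-\le\vc x_0$. Also $\vc A\hat{\vc x}$ is the projection of $\vc y$ onto the closed convex cone $\vc A\R^n_+$, which contains $\vc A\vc x_0$. Hence $\|\vc A\vc v\|_2\le\|\vc n\|_2$.
\end{proof}

A normalized matrix has two columns at distance at most $2\sqrt m$, so \eqref{eq:nsp} forces $D\ge1/2$. Bounded $D$ is thus the best possible order. Our construction is assembled from the following standard pieces.

\begin{lemma}\label{lem:block}
There is $K\ge1$ with the following property. If $r\ge1$ and $d\ge Kr\log(e+N/d)$, then some $\vc H\in\R^{d\times N}$ with columns of norm at most $\sqrt2$ satisfies
\[
\|\vc u\|_2\le K\|\vc H\vc u\|_2+r^{-1/2}\|(\vc u_-)_{S^c}\|_1\qquad\text{for all }\vc u\in\R^N,\ |S|\le r .
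\]
\end{lemma}
\begin{proof}
Let $t=\lceil64r\rceil$. A random sign matrix with unit columns and at least $K_1t\log(eN/t)$ rows has restricted isometry constant $\delta_{2t}\le1/2$ with positive probability. It then has the $\ell_2$-robust NSP of order $t$ with absolute constants $\rho<1$ and $\tau$ \cite[Theorems 9.2 and 6.13]{FR}. If $N\ge d$ and $K$ is large, $d-1$ rows suffice, because $t\log(eN/t)=t\log(N/d)+t\log(ed/t)$ and $t/d\le65/K$. The entries of $\vc u$ other than the $t$ largest have $\ell_2$-norm at most $\|\vc u\|_1/\sqrt t$. So we obtain $\vc G\in\R^{(d-1)\times N}$ with unit columns and
\[
\|\vc u\|_2\le\tau\|\vc G\vc u\|_2+\|\vc u\|_1/(4\sqrt r).
\]
If $N<d$, the identity padded with zero rows serves as $\vc G$. Let $\vc H$ be $\vc G$ with the row $\one^T$ appended. The claim follows on inserting
\[
\|\vc u\|_1=\ip\one{\vc u}+2\|\vc u_-\|_1\le\|\vc H\vc u\|_2+2\sqrt r\|\vc u\|_2+2\|(\vc u_-)_{S^c}\|_1 .\qedhere
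\]
\end{proof}

\subsection{The Limit for Independent Rows}

As in \cite{SJC}, a random vector $\vc a$ is $1$-subgaussian if $\E\exp(t\ip{\vc a}{\vc u})\le\exp(t^2)$ for all $t\in\R$ and all unit vectors $\vc u$.

\begin{Theorem}\label{thm:iid}
Let $n/m\to\infty$ and $\log^3n=o(m)$. Let $\vc A$ have rows $\vc a_r+\mu\one$, where $\vc a_1,\dots,\vc a_m$ are independent and $1$-subgaussian, and $0\le\mu=o(\sqrt{L/m})$. Then for every fixed $D$, the probability that $\vc A$ is $(q,s,C,D)$-robust for some $q$, $s$ and $C$ tends to zero.
\end{Theorem}

The proof is in the Appendix. If in addition $n\ge m^2$, the theorem matches the sufficient bias of \cite{SJC} for every row distribution allowed there. For i.i.d.\ entries this scale is to be expected from the geometry of random polytopes \cite{LPRT}. That theory uses independence of the columns, which is not available here.

\section{MAIN RESULTS}

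\subsection{Matrices with Small Bias}

A small bias measures the total mass $\ip\one{\vc x_0}$ poorly. With independent rows, an error in the mass can be traded for a large error in a single entry. We prevent this by letting the centered rows compare the masses of many blocks of coordinates, so that each block receives only its share of the error. Since the support may cluster, we use blocks of several sizes. Splitting coordinates at several scales is a familiar device in sketching, see e.g.\ \cite{GSTV}.

\begin{Theorem}\label{thm:constr}
Let $J\ge1$ be an integer, let $m\ge K_2J^2s^{2-2/q}L$, and put
\[
\beta=\min\Big\{\sqrt{L/m},\ \ m^{1/q-1}+J^3s^{1-1/q+1/(qJ)}L/m\Big\}.
\]
There is $\vc A_0\in\R^{m\times n}$ with $\vc A_0\one=\vc0$ and columns of norm at most $\sqrt m$ such that, for every $\mu>0$, the matrix $\vc A=\vc A_0+\mu\one\one^T$ is $(q,s,2,D)$-robust with $D=K_2(\sqrt J+\beta/\mu)$.
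\end{Theorem}

\begin{proof}
We begin with the second term of the minimum.

\emph{Construction.} Repeated halving of $\{1,\dots,n\}$ gives nested partitions into $B$ blocks of size at most $2n/B$, for all powers of two $B\le n$. For $0\le\ell\le J$ put
\[
s_\ell=(2s)^{\ell/J},\qquad r_\ell=s_\ell^{2-2/q}\ge s_\ell .
\]
Let $B_0$ be the largest power of two not above $m/4$. For $\ell\ge1$, let $B_\ell$ be the largest power of two not above $m/(16KJ^2Lr_\ell)$. For large $K_2$ we have $B_0\ge B_1\ge\dots\ge B_J\ge1$. Level $\ell$ is the partition into $B_\ell$ blocks.

Each block $I$ gets a matrix $\vc H_I$ acting on the coordinates in $I$. At level $0$ it is a single row of ones. At level $\ell\ge1$ it comes from Lemma \ref{lem:block} with $r=r_\ell$ and $d=\lfloor m/(2JB_\ell)\rfloor$. The lemma applies because
\[
d\ge\frac m{4JB_\ell}\ge4KJLr_\ell,\qquad\log(e+|I|/d)\le\log(e+8Jn/m)\le4JL .
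\]
Stack all these matrices into $\Phi$. It has at most $3m/4\le m-1$ rows, and its columns have norm at most $\sqrt{2J+1}$. Let $\vc U$ be an isometric embedding into $\one^\perp\subset\R^m$, let $\kappa=2\sqrt{2J+1}$, and set
\[
\vc A_0=\kappa^{-1}\sqrt m\,\vc U\Phi\,(\vc I-\one\one^T/n).
\]
This matrix has the stated row sums and column norms. For $\vc v\in\R^n$, write $\Lambda=\ip\one{\vc v}$ and $\vc w=\vc v-\Lambda\one/n$. Then
\begin{equation}\label{eq:split}
\|\vc A\vc v\|_2^2/m=\kappa^{-2}\|\Phi\vc w\|_2^2+\mu^2\Lambda^2 .
\end{equation}

\emph{Choice of blocks.} Let $S$ index the $s$ largest entries of $\vc v_-$. Put $T=\sigma_s(\vc v_-)_1$ and $T_I=\|(\vc v_-)_{I\setminus S}\|_1$. The weight
\[
\omega(I)=|S\cap I|+sT_I/T\qquad(0/0=0)
\]
is additive, with total at most $2s$. Call a block of level $\ell$ \emph{light} if $\omega(I)<s_\ell$ or $\ell=J$. Since $\vc w_-\le\vc v_-+|\Lambda|\one/n$, a light block satisfies
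\begin{equation}\label{eq:local}
\|\vc w_I\|_q\le\|\vc w_I\|_2\le K\|\vc H_I\vc w_I\|_2+\frac{2T_I}{\sqrt{r_\ell}}+\frac{4|\Lambda|}{B_\ell\sqrt{r_\ell}} .
\end{equation}
For $\ell\ge1$ this is Lemma \ref{lem:block}, as $|S\cap I|\le r_\ell$. For $\ell=0$ we have $S\cap I=\emptyset$ and use $\|\vc w_I\|_1=\ip\one{\vc w_I}+2\|(\vc w_I)_-\|_1$.

Start with the blocks of level $J$. Whenever all sub-blocks of a current block at the next lower level are light, replace the block by them. This ends in a partition $\mathcal P$ into light blocks. A member of level $\ell\ge1$ has weight at least $s_{\ell-1}$, so there are at most $2s/s_{\ell-1}$ such members.

\emph{Summation.} We bound the $\ell_q$-norm over $I\in\mathcal P$ of each term in \eqref{eq:local}. The first term gives at most $K\|\Phi\vc w\|_2$. For the second, lightness implies $T_I\le Ts_\ell/s$, so
\[
T_I/\sqrt{r_\ell}=T_I^{1/q}(T_I/s_\ell)^{1-1/q}\le T_I^{1/q}(T/s)^{1-1/q}.
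\]
It therefore gives at most $2T/s^{1-1/q}$. In the third term, level $0$ contributes at most $4|\Lambda|B_0^{1/q-1}\le32|\Lambda|m^{1/q-1}$. Level $\ell\ge1$ contributes at most $128K|\Lambda|J^2L/m$ times
\[
(2s/s_{\ell-1})^{1/q}s_\ell^{1-1/q}=(2s)^{1/q+1/(qJ)}s_\ell^{1-2/q}\le(2s)^{1-1/q+1/(qJ)} .
\]
Finally, $\|\vc v-\vc w\|_q\le|\Lambda|m^{1/q-1}$. Adding these bounds and using \eqref{eq:split} proves \eqref{eq:nsp}.

For the first term of the minimum, let $\Phi$ be a single matrix from Lemma \ref{lem:block}, with $N=n$, $d=m-1$ and $r\asymp m/L$. For large $K_2$ we have $r\ge s^{2-2/q}$. Then
\[
\|\vc v\|_q\le K\|\Phi\vc w\|_2+(T+|\Lambda|)/\sqrt r+|\Lambda|/\sqrt n,
\]
and we conclude by \eqref{eq:split} again.
\end{proof}

\subsection{Lower Bounds for All Matrices}

Two short arguments show that no matrix avoids a term proportional to $1/\mu$. The second is a truncated form of the trace argument behind the Welch bound.

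\begin{Theorem}\label{thm:easy}
Every $(q,s,C,D)$-robust matrix of bias $\mu$ satisfies
\[
D\mu\ge(m+1)^{1/q-1}\qquad\text{and}\qquad D\mu\ge\frac{s^{1-1/q}}{4Cm}.
\]
\end{Theorem}
\begin{proof}
By Carath\'eodory's theorem, $\vc A\one/n=\vc A\vc v$ for a probability vector $\vc v$ with at most $m+1$ non-zero entries. Inserting it into \eqref{eq:nsp} gives the first bound.

Next, let $\vc P$ be the orthogonal projector onto the row span of $\vc A$. Choose $i$ with $P_{ii}\le m/n$ and put $\vc c=\vc P\vc e_i$, so that $\|\vc c\|_2^2=c_i\le m/n$. For $t>0$, the vector $\vc v=\vc e_i-\vc c+t\one/n$ has $v_i\ge1/2$ and $\|\vc A\vc v\|_2=t\mu\sqrt m$. Moreover,
\[
\|\vc v_-\|_1\le\sum_j(c_j-t/n)_+\le\sum_j\frac{nc_j^2}{4t}\le\frac m{4t}.
\]
With $t=Cm/s^{1-1/q}$, \eqref{eq:nsp} yields $1/2\le1/4+D\mu t$.
\end{proof}

The dependence on $n$ needs a different idea. A small bias makes the dual certificates of different supports interfere so little that the sum of many of them still reveals their supports. An $m$-dimensional vector cannot carry that much information. We quantify this by the capacity of the Gaussian channel, a tool used for other sparse recovery lower bounds by Price and Woodruff \cite{PW}.

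\begin{Theorem}\label{thm:info}
Let $\vc A$ be normalized and $(q,s,C,D)$-robust, with bias $\mu\le1$, and let $n\ge K_3m\log^2(2+D)$. If $q=2$, then
\[
D\mu\ge\frac{\sqrt s\,L}{K_3m\log(2+D)} .
\]
If $q>2$, the same holds with $\sqrt s$ replaced by $1$.
\end{Theorem}
\begin{proof}
We use \eqref{eq:nsp} only for vectors with at most $s$ negative entries, so for $q>2$ we may and do set $s=1$. Any $s$ columns are linearly independent by \eqref{eq:nsp}, hence $s\le m$. For large $K_3$ we have $L\ge9$. Let $\phi_j$ be the columns of $\Phi=\vc A/\sqrt m$. The average of $\|\phi_j\|_2^2$ is at most $1+\mu^2\le2$.

\emph{Certificates.} Let $|S|\le s$. On the convex cone $\{\vc v_{S^c}\ge0\}$, \eqref{eq:nsp} gives $-\sum_{j\in S}v_j\le D\sqrt s\|\Phi\vc v\|_2$. By the minimax theorem there is $\vc y_S$ with $\|\vc y_S\|_2\le D\sqrt s$ and $\ip{\vc y_S}{\Phi\vc v}\le\sum_{j\in S}v_j$ on this cone. Thus $\ip{\vc y_S}{\phi_j}=1$ for $j\in S$, and $\ip{\vc y_S}{\phi_j}\le0$ otherwise. Consequently
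\begin{equation}\label{eq:eta}
\frac1n\sum_j\ip{\vc y_S}{\phi_j}_-=\frac{|S|}n-\ip{\vc y_S}{\Phi\one/n}\le\eta:=\frac sn+D\mu\sqrt s .
\end{equation}

\emph{Claim.} If an integer $N\ge1$ satisfies $(N-1)\eta\le1/16$ and $Ns\le\sqrt{mn}$, then $NsL\le M:=K_4m\log(2+D)$.

To prove it, draw $Ns$ independent uniform indices from $\{1,\dots,n\}$, in $N$ groups of size $s$. Let $S_l$ be the set of values in group $l$, and put
\[
\vc Y=\sum_{l=1}^N\vc y_{S_l}+\vc g,\qquad\vc g\sim\mathcal N\big(\vc0,\vc I/(512L)\big)\text{ independent}.
\]
The sum over $l$ has total variance at most $ND^2s$. By the capacity bound for the Gaussian channel \cite{CT}, the mutual information between the indices and $\vc Y$ is at most $\frac m2\log(1+512D^2x)$, where $x=NsL/m$.

Let $U$ be one of the indices, and consider the event
\[
E=\{\|\phi_U\|_2\le4,\ \ip{\vc Y}{\phi_U}\ge1/4\}.
\]
The norm condition fails with probability at most $1/8$. The group of $U$ contributes $1$ to the inner product. The other groups are independent of $U$, so by \eqref{eq:eta} and Markov's inequality they contribute less than $-1/2$ with probability at most $1/8$. For $\|\phi\|_2\le4$, each of the events $\pm\ip{\vc g}\phi\ge1/4$ has probability at most $e^{-L}$. Hence $\mathbb P(E)\ge1/2$.

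Now replace $U$ by a fresh uniform index. It lies in $\bigcup_lS_l$ with probability at most $Ns/n\le e^{-L/2}$, and otherwise no group contributes positively. So $E$ has probability at most $2e^{-L/2}$ under the product of the laws of $U$ and $\vc Y$. By data processing,
\[
I(U;\vc Y)\ge\tfrac12\log(e^{L/2}/2)-\log2\ge L/8 .
\]
The indices are independent, so their joint information with $\vc Y$ is at least $NsL/8$. Therefore
\[
x\le4\log(1+512D^2x)\le4\log(1+4096D^2)+x/2,
\]
which proves the claim.

\emph{Conclusion.} The case $N=1$ gives $sL\le M$. Now take $N=\lfloor M/(sL)\rfloor+1$. Then $NsL>M$, while $Ns\le2M\le\sqrt{mn}$ for large $K_3$. By the claim, $(N-1)\eta>1/16$, so $\eta>sL/(16M)$. For large $K_3$ we also have $n\ge32M$. Hence $D\mu\sqrt s\ge sL/(32M)$.
\end{proof}

\subsection{Moderate Oversampling}

If $n/m$ and $m/s$ are large constants with $m/s\ge L^2$, the bounds so far give only $\mu\gtrsim m^{-1/2}$ for $q=2$. We now recover the missing factor $\sqrt L$. The proof runs a random walk parallel to the null space, starting from the uniform vector. It is a discrete relative of Eldan's stochastic localization \cite{Eld}, with step sizes chosen so that little negative mass is created.

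\begin{Theorem}\label{thm:walk}
Let $\vc A$ be $(2,s,C,D)$-robust with bias $\mu$, and let $8\le\lambda\le\min\{L,\frac14\log m\}$. Then
\[
D\mu\ge\frac1{32}\sqrt{\frac\lambda m}-\frac{C\lambda}{\sqrt s\,\log m}.
\]
\end{Theorem}
\begin{proof}
Let $\vc B$ be $\vc A$ with the row $\one^T$ appended. By \eqref{eq:nsp} it suffices to find $\vc v$ with
\begin{equation}\label{eq:goal}
\vc B\vc v=\vc B\one/n,\qquad\|\vc v_-\|_1\le\frac\lambda{\log m},\qquad\|\vc v\|_2^2\ge\frac\lambda{1024m}.
\end{equation}
We maintain $\vc v=\vc z+\vc u$ with $\vc z>0$, together with a clock $t$. Initially $\vc z=\one/n$, $\vc u=\vc0$ and $t=0$. Call $\vc z$ \emph{spread} if its entries of size at most $1/(16m)$ sum to at least $1/4$. We repeat the following step as long as $\vc z$ is spread and $t<T:=\lambda/(128m)$.

\emph{One step.} Let $\vc P$ be the orthogonal projector onto the row span of $\vc B\operatorname{diag}(\sqrt{z_j})$. Its trace is at most $2m$. Since $\vc z$ is spread, some $i$ has $P_{ii}\le8mz_i\le1/2$. Put $c_j=P_{ji}\sqrt{z_j/z_i}$. Then
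\[
\vc B\vc c=\vc B\vc e_i,\qquad c_i\le\tfrac12,\qquad\sum_jc_j^2/z_j=P_{ii}/z_i\le8m .
\]
For $\alpha>0$, let $\vc c^\alpha$ keep the entries of $\vc c$ with $2\alpha|c_j|>z_j$ and vanish elsewhere. We have
\[
\int_0^\infty\|\vc c^\alpha\|_1\frac{d\alpha}{\alpha^2}=2\sum_jc_j^2/z_j\le16m .
\]
Hence some $\alpha\in[m^{-7/8},m^{-5/8}]$ satisfies $\|\vc c^\alpha\|_1\le64m\alpha/\log m$. Since $\log m\ge32$, we have $m\alpha\ge m^{1/8}\ge\log m$, and so
\begin{equation}\label{eq:cost}
\|\vc c^\alpha-\vc e_i\|_1\le65m\alpha/\log m .
\end{equation}
Draw a fresh fair sign $\xi$ and update
\[
\vc z\leftarrow\vc z+\xi\alpha(\vc c-\vc c^\alpha),\qquad\vc u\leftarrow\vc u+\xi\alpha(\vc c^\alpha-\vc e_i),\qquad t\leftarrow t+\alpha^2 .
\]
Each $z_j$ changes by at most $z_j/2$. The vector $\vc v$ changes by $\xi\alpha(\vc c-\vc e_i)$, which lies in $\ker\vc B$ and has norm at least $\alpha/2$.

\emph{The final state.} The walk stops after a bounded number of steps, with $t\le T+m^{-5/4}\le3T/2$. By \eqref{eq:cost},
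\[
\|\vc v_-\|_1\le\|\vc u\|_1\le65mt/\log m\le\lambda/\log m\le1/4 .
\]
So the first two conditions in \eqref{eq:goal} always hold, and $\sum_jz_j\ge3/4$.

Let $\Psi(\vc z)=\sum_j\big(z_j\log(nz_j)-z_j+1/n\big)$. Its terms are non-negative and vanish initially. By Taylor's formula, one step raises its conditional expectation by at most $\alpha^2\sum_jc_j^2/z_j\le8m\alpha^2$. At the end, therefore, $\E\Psi\le12mT\le\lambda/8$.

If the final $\vc z$ is not spread, its entries above $1/(16m)$ sum to at least $1/2$. Then $\Psi\ge\frac12(L-\log16-1)\ge\lambda/4$. By Markov's inequality this has probability at most $1/2$, so $\E t\ge T/2$. Since $\vc v$ is a martingale, $\E\|\vc v\|_2^2\ge\E t/4\ge T/8$. Some outcome thus satisfies the third condition as well.
\end{proof}

\subsection{Main Theorem}\label{sec:main}

\begin{Theorem}\label{thm:main}
For every $\varepsilon>0$ there is $K_\varepsilon$ such that the following holds. Let $2\le q\le\infty$, $C,D\ge K_\varepsilon$, and
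\[
m\ge K_\varepsilon s^{2-2/q}L,\qquad n\ge K_3m\log^2(2+D).
\]
Then \eqref{eq:main2} and \eqref{eq:mainq} hold with constants depending only on $\varepsilon,C,D$. Moreover, for fixed $R\ge1$ and with constants that may also depend on $R$:
\begin{itemize}
\item[(a)] if $s\le R$, then $\mu^*\asymp m^{1/q-1}+L/m$;
\item[(b)] if $m^{1/q}\ge s^{1-1/q+\varepsilon}L$, then $\mu^*\asymp m^{1/q-1}$;
\item[(c)] if $q=2$ and $m\le Rs\log n$, then $\mu^*\asymp\sqrt{L/m}$.
\end{itemize}
For no such fixed $C,D$ does the upper bound in \eqref{eq:main2} hold with $s^\varepsilon$ replaced by a constant.
\end{Theorem}
\begin{proof}
For all upper bounds, apply Theorem \ref{thm:constr} with $J=\lceil1/\varepsilon\rceil$ and $\mu=\beta$. The lower bounds in \eqref{eq:main2} and \eqref{eq:mainq} follow from Theorems \ref{thm:easy} and \ref{thm:info}; a matrix of bias above $1$ satisfies them trivially. Parts (a) and (b) are special cases.

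For the lower bound in (c), suppose first that $L\ge\frac14\log m$. Then $m\le5RsL$, and \eqref{eq:main2} suffices. Otherwise put $\lambda=L/(R(64C)^2)$. If $\lambda<8$, then $L$ is bounded and \eqref{eq:main2} suffices again. If $\lambda\ge8$, Theorem \ref{thm:walk} applies. Since $m\le\frac54Rs\log m$, the ratio of its second term to its first is at most $32C\sqrt{R\lambda/L}=1/2$. Hence $D\mu\ge\sqrt{\lambda/m}/64$.

For the last statement, fix a large integer ratio $n/m$, take $m=\lceil sL^2\rceil$, and let $s\to\infty$. Eventually $m\le s\log n$, so $\mu^*\gtrsim\sqrt{L/m}$ by (c) with $R=1$. On the other hand, $m^{-1/2}+\sqrt sL/m\le2m^{-1/2}$. Since $L$ can be arbitrarily large, the ratio is unbounded.
\end{proof}

\section{CONCLUSIONS}

Under the growth conditions of Theorem \ref{thm:iid}, NNLS with independent subgaussian rows needs a bias of order $\sqrt{L/m}$ at every sparsity. For the $\ell_2$-error, no normalized matrix does better as long as $m\lesssim s\log n$. With more measurements the design matters, and under heavy oversampling the least bias falls to order $m^{1/q-1}$ for finite $q$.

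Two gaps remain outside the cases (a)--(c). For $q=2$, we have not determined the unbounded factor, at most $s^\varepsilon$, by which $\mu^*$ can exceed the lower bound in \eqref{eq:main2}. For $q>2$, the two sides of \eqref{eq:mainq} can differ by a further factor $\min\{L,s^{1-1/q}\}$.

\section*{APPENDIX: Proof of Theorem \ref{thm:iid}}

We approximate one column by a positive combination of all columns, with weights given by a Riesz product. The rows $\vc a_r$ satisfy $\E\ip{\vc a_r}{\vc u}^4\le K_5\|\vc u\|_2^4$. Fix $\delta\in(0,1)$ and put $\rho_r=\|\vc a_r\|_2^2/n$. Since $\rho\delta^4/(\rho+\delta^2)^2\le\delta^2/4$ for $\rho\ge0$, averaging over columns yields a deterministic index $i$ with
\begin{equation}\label{eq:ridge}
\frac1m\sum_r\E\Big(\frac{\delta^2a_{ri}}{\rho_r+\delta^2}\Big)^2\le\frac{\delta^2}4 .
\end{equation}
Let $\gamma=\sqrt{L/(2K_5m)}$ and $\theta=\delta^2\gamma$, and define
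\[
f_r=\frac{\theta a_{ri}}{\rho_r+\delta^2},\qquad\vc b_r=\E f_r\vc a_r,\qquad\vc h_r=f_r\vc a_r-\vc b_r .
\]
As $|f_r|\le\gamma|a_{ri}|$, the Cauchy--Schwarz inequality gives $\E f_r^2\ip{\vc a_r}{\vc u}^2\le\frac L{2m}\|\vc u\|_2^2$. Thus both $\|\vc b_r\|_2^2$ and the operator norm of $\operatorname{Cov}(\vc h_r)$ are at most $L/(2m)$.

With $\circ$ denoting the entrywise product, put
\[
\vc z=(\one+\vc h_1)\circ\dots\circ(\one+\vc h_m),\qquad\vc v=\frac{\vc z}{n\theta}-\vc e_i .
\]
By independence, $\E\vc z=\one$, and $\operatorname{Cov}(\vc z)$ is the sum, over all non-empty sets of rows, of the entrywise products of the corresponding matrices $\operatorname{Cov}(\vc h_r)$. The operator norm is submultiplicative for $\circ$, because an entrywise product is a submatrix of a Kronecker product. Hence
\begin{equation}\label{eq:cov}
\|\operatorname{Cov}(\vc z)\|\le(1+L/(2m))^m\le e^{L/2}.
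\end{equation}
The same holds for the product $\vc z^{(r)}$ with factor $r$ omitted, which is independent of $\vc a_r$. Now
\[
\ip{\vc a_r}{\vc z}-n\rho_rf_r=\ip{\vc a_r\circ(\one+\vc h_r)}{\vc z^{(r)}-\one}+\ip{\vc a_r}{\one-\vc b_r}.
\]
We have $\E\|\vc a_r\circ(\one+\vc h_r)\|_2^2=O(n)$, so the right side has second moment $O(ne^{L/2})$. After division by $n\theta$, this second moment is $O(\delta^{-4}e^{-L/2})=o(1)$, uniformly in $r$. Since $\rho_rf_r/\theta-a_{ri}=-\delta^2a_{ri}/(\rho_r+\delta^2)$, \eqref{eq:ridge} gives
\begin{equation}\label{eq:res}
\E\,\frac1m\sum_r\ip{\vc a_r}{\vc v}^2\le\frac{\delta^2}2+o(1).
\end{equation}

Three further facts hold with probability tending to one.
\begin{itemize}
\item All $a_{rj}$ are $O(\sqrt{\log n})$. So all entries of the $\vc h_r$ are $O(\gamma\log n)=o(1)$, and $\vc z>0$.
\item We have $v_i\le-1/2$, because $\E z_i^2/(n\theta)^2\to0$ by \eqref{eq:cov}.
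\item We have $|\ip\one{\vc z}|\le2n$, again by \eqref{eq:cov}. So $\mu|\ip\one{\vc v}|\le\mu(2/\theta+1)=o(1)$.
\end{itemize}
Combine these with \eqref{eq:res} and Markov's inequality. With probability at least $1-\delta/2-o(1)$, the vector $\vc v$ has exactly one negative entry, $\|\vc v\|_\infty\ge1/2$, and $\|\vc A\vc v\|_2/\sqrt m\le\sqrt\delta+o(1)$. If $\delta<1/(4D^2)$, this violates \eqref{eq:nsp} for all $q$, $s$ and $C$. Letting $\delta\to0$ completes the proof.\hfill$\square$

\end{document}
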